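# Monotone TreeShap

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are the usual way to explain a tree model. Linear TreeShap and its successors compute them exactly with $O(LD)$ operations, for a tree with $L$ leaves and depth $D$. The obvious ways to remove the factor $D$ have a price: a short quadrature rule is not exact, and fast polynomial multiplication relies on cancellation. We show that neither price is necessary. Exact Shapley values can be computed with $O(L\log^8 D)$ additions and multiplications of nonnegative numbers, followed by one subtraction per feature. The algorithm is therefore numerically stable on every tree. It rests on a general method for exact polynomial arithmetic that runs in near-linear time and never subtracts.

## 1 Introduction

An explanation algorithm should be fast, should compute the quantity it claims to compute, and should survive rounding. TreeShap [2] made exact Shapley values affordable for trees. Linear TreeShap, by Yu, Xu, Bifet and Read [1], recast the problem as arithmetic on *summary polynomials*, which it stores by their values at Chebyshev points. Its interpolation step was later found to be ill-conditioned [4]. Gaussian quadrature repairs this [4, 5, 6], but exactness requires a number of nodes that grows linearly with the depth. A fixed rule with eight nodes is now used in XGBoost [5]. Guha [7] gives a tree on which that rule reverses the sign of an attribution, and reports that a related exact method based on roots of unity loses every digit at 128 features.

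The strongest protection against rounding is to be *monotone*, that is, to use only sums and products of nonnegative numbers. This appears to rule out fast polynomial arithmetic in both standard representations:

- In coefficient form, monotone multiplication takes quadratically many operations [8].
- In interpolation form, a product needs values at more points than its factors do. A value at a new point $y_0$ is never a nonnegative combination of the old values, as the polynomial $(y-y_0)^2$ shows.

We introduce a third representation that avoids both obstacles. It stores certain nonnegative combinations of a polynomial's derivatives at Chebyshev points. From these, values at new points can be recovered exactly, with positive weights, by a near-linear number of monotone operations. Applied to summary polynomials, this gives an algorithm that is exact, monotone and nearly linear in the size of the tree.

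### 1.1 Contrast with previous results

Table 1 gives the cost of explaining one sample with one tree. Ensembles are handled tree by tree. The tree has $L\ge2$ leaves, depth $D$ and $N$ features, all of which are used. Throughout, $\log$ means $\max(1,\log_2)$.

| Algorithm | Operations | Exact | Monotone apart from final signs |
|---|---|---|---|
| TreeShap [2] | $O(LD^2)$ | yes | no |
| Linear TreeShap [1]; also [3] | $O(LD)$ | yes | no |
| Gaussian quadrature with telescoping [4, 5, 6] | $O(LD)$ | yes | no |
| Fixed quadrature rule [5] | $O(L)$ | no | no |
| Midpoint recovery [7] | $O(LD^2)$ | yes | yes |
| **Monotone TreeShap** | $O(L\log^8D)$ | yes | yes |

*Table 1: Algorithms for path-dependent Shapley values.*

With subtraction allowed, multiplying linear factors in near-linear time by the fast Fourier transform (FFT) is classical. Rescaling can improve the rounding behavior of FFT products [14], but they still subtract. Our main contribution, Theorem 2.5, reaches the same speed up to logarithmic factors without subtraction or division.

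Several ingredients are borrowed. Summary polynomials and padding by $1+y$ come from [1]. The integral formula for the Shapley value is Owen's [12], and it is applied to trees in [4, 5, 6]. Hiding a small signed computation inside a large positive one is the idea of Hrubeš's $\epsilon$-sensitive monotone computations [9]. The polynomial $W$ in Lemma 2.1 is a fast decreasing polynomial of the kind studied by Ivanov and Totik [10]. Lemma 2.7 uses the standard offline divide and conquer over a sequence of updates.

## 2 Methodology

### 2.1 Notation & Background

A decision tree is a rooted full binary tree. Each leaf $v$ has a real value $\mathcal V_v$. Each edge $e$ carries the feature tested at its tail, a condition on that feature, and a weight $w_e\in(0,1)$. The sibling edge $\bar e$ has weight $w_{\bar e}=1-w_e$, and both weights are part of the input. Let $E_i$ be the set of edges carrying feature $i$. Let $e^\uparrow$ be the nearest edge above $e$ with the same feature, or $\bot$ if there is none.

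Fix an instance $x$. Put $o_\bot=z_\bot=1$ and $\bar z_\bot=0$, and define
$$
o_e=o_{e^\uparrow}\cdot[x\text{ satisfies }e],\qquad z_e=z_{e^\uparrow}w_e,\qquad \bar z_e=\bar z_{e^\uparrow}+z_{e^\uparrow}w_{\bar e}. \tag{1}
$$
By induction, $\bar z_e=1-z_e$.

For a leaf $v$, let $E(v)$ contain, for each feature on the path to $v$, the last edge that carries it. Given an active set $S$ of features, the decision rule of $v$ predicts
$$
R^v_S=\mathcal V_v\prod_{e\in E(v)}\begin{cases}o_e&\text{if the feature of }e\text{ is in }S,\\ z_e&\text{otherwise.}\end{cases}
$$
The tree predicts $f_S=\sum_vR^v_S$. This is the path-dependent game of [1, 2]. Its Shapley value is
$$
\phi(f,i)=\sum_{S\not\ni i}\frac{|S|!\,(N-1-|S|)!}{N!}\,\bigl(f_{S\cup\{i\}}-f_S\bigr)=\sum_v\phi(R^v,i).
$$
Since this can be negative, we collect the two signs separately. The *gain* and *loss* of feature $i$ are
$$
\phi^{\pm}(i)=\sum_v\max\bigl(\pm\phi(R^v,i),\,0\bigr),\qquad\text{so that}\qquad \phi(f,i)=\phi^+(i)-\phi^-(i).
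$$
For example, take a single split with weights $0.3$ and $0.7$ and leaf values $2$ and $1$, and let $x$ reach the first leaf. The gain is $2(1-0.3)=1.4$, the loss is $0.7$, and the Shapley value is $0.7$.

A *monotone program* is a sequence of steps, each of which adds two earlier values, multiplies two earlier values, or multiplies one by a nonnegative real constant. Its inputs are nonnegative. Our constants depend only on a bound on the depth. Like the interpolation constants of [1], they are prepared once and are not charged to a sample. Comparisons of the data are used only to evaluate the conditions on $x$ and to read the signs of the leaf values.

> **The Monotone Tree Shapley Value Problem**
>
> **Input:** A decision tree and an instance $x$.
>
> **Output:** All gains and losses, computed exactly by monotone operations.

We use two classical facts.

**Fejér's rule** [13]. For $t_\alpha=\sin^2\frac{(2\alpha-1)\pi}{4d}$, $1\le\alpha\le d$, there are weights $\omega_\alpha>0$ such that $\int_0^1p(t)\,dt=\sum_\alpha\omega_\alpha p(t_\alpha)$ for every polynomial $p$ of degree less than $d$.

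**Reverse differentiation** [11]. If a polynomial has a monotone program of length $s$, then all its first partial derivatives together have one of length $O(s)$. The backward pass starts from an extra input $1$ and only adds and multiplies.

### 2.2 A positive kernel and its properties

Let $\Theta_n=\{2\pi j/n:0\le j<n\}$. For a positive integer $\mu$, define the even, $2\pi$-periodic function
$$
\Gamma(\theta)=\sum_{l\in\mathbb Z}\frac{e^{\mathrm il\theta}}{\mu^2+l^2}.
$$
It has the standard closed form
$$
\Gamma(\theta)=\frac{\pi\cosh(\mu(\pi-\theta))}{\mu\sinh(\pi\mu)}\qquad(0\le\theta\le2\pi). \tag{2}
$$
Convolution with $\Gamma$ recovers a function $g$ from $\mu^2g-g''$, and $\Gamma$ is positive. The first lemma obtains the same effect from finitely many samples.

**Lemma 2.1.** *For every positive integer $\mu$ there are a power of two $n_\mu>2\mu$, an even trigonometric polynomial $K$, and a constant $\kappa>0$ with the following properties. The number $n_\mu$ is $O(\mu\log\mu)$ and is nondecreasing in $\mu$.*

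1. *Exactness. For every trigonometric polynomial $g$ of degree at most $\mu$ and every $\theta$,*
$$
g(\theta)=\frac1{n_\mu}\sum_{u\in\Theta_{n_\mu}}K(\theta-u)\,\bigl(\mu^2g(u)-g''(u)\bigr). \tag{3}
$$
2. *Positivity. $K(\theta)>0$ for every $\theta$.*
3. *Exponential tails. If $\rho\ge1/\mu$ and $\rho\le\theta\le2\pi-\rho$, then $K(\theta)=\kappa\,\Gamma(\theta)(1+\eta(\theta))$ with $|\eta(\theta)|\le e^{-11\mu\rho}$.*

*Proof.* Let $2^J$ be the least power of two that is at least $64\mu$, and put
$$
W(u)=\prod_{j=0}^{J}\Bigl(\frac{1+\cos(2^ju)}2\Bigr)^{2^{J-j}}.
$$
Then $W$ is even, has degree $M=(J+1)2^J$, and satisfies $0\le W\le1=W(0)$.

If $\pi/2^{j+1}\le|u|\le\pi/2^j$ for some $0\le j\le J$, the base of the $j$th factor is at most $1/2$. Hence $W(u)\le2^{-2^{J-j}}\le2^{-2^J|u|/\pi}$. If $|u|<\pi/2^{J+1}$, then $W(u)\le1\le2\cdot2^{-2^J|u|/\pi}$. Since $64\ln2/\pi>12$, we obtain $W(u)\le2e^{-12\mu|u|}$ on $[-\pi,\pi]$.

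Next put
$$
U(u)=W(u)\sum_{|l|\le M+\mu}e^{\mathrm ilu}.
$$
This is even and has degree $2M+\mu$. For $|l|\le\mu$, its $l$th Fourier coefficient is the sum of all Fourier coefficients of $W$, which is $W(0)=1$. The Dirichlet sum has absolute value at most $\pi/|u|$, so
$$
\frac{|U(u)|}{2\pi}\le\frac{e^{-12\mu|u|}}{|u|}\qquad(0<|u|\le\pi). \tag{4}
$$
Define
$$
K(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}U(u)\Gamma(\theta-u)\,du,
$$
and let $n_\mu$ be the least power of two greater than $2M+2\mu$.

*Exactness.* The polynomial $K$ has degree at most $2M+\mu$, and its $l$th Fourier coefficient is $1/(\mu^2+l^2)$ for $|l|\le\mu$. Thus $g(\theta)$ is the mean over the circle of $u\mapsto K(\theta-u)(\mu^2g(u)-g''(u))$. This function has degree less than $n_\mu$, so its mean equals its average over $\Theta_{n_\mu}$.

*Positivity.* As $U$ is even,
$$
\frac{K(\theta)}{\Gamma(\theta)}=\frac1{2\pi}\int_{-\pi}^{\pi}U(u)Q(\theta,u)\,du,\qquad Q(\theta,u)=\frac{\Gamma(\theta-u)+\Gamma(\theta+u)}{2\Gamma(\theta)}.
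$$
By (2), $\ln\Gamma$ is $\mu$-Lipschitz. Therefore $e^{-\mu|u|}\le Q\le e^{\mu|u|}$, and $|Q-1|\le\mu|u|e^{\mu|u|}$. The mean of $U$ is $1$, so (4) gives
$$
\Bigl|\frac{K(\theta)}{\Gamma(\theta)}-1\Bigr|\le\int_{-\infty}^{\infty}\mu e^{-11\mu|u|}\,du=\frac2{11}.
$$

*Tails.* Put $\kappa=\frac1{2\pi}\int_{-\pi}^\pi U(u)\cosh(\mu u)\,du$. The same estimate gives $\kappa\ge9/11$. Let $\rho\le\theta\le2\pi-\rho$. For $|u|\le\rho$, formula (2) gives $Q(\theta,u)=\cosh(\mu u)$. For other $u$, both quantities lie in $[0,e^{\mu|u|}]$. Hence
$$
\Bigl|\frac{K(\theta)}{\Gamma(\theta)}-\kappa\Bigr|\le\int_{|u|>\rho}\frac{e^{-11\mu|u|}}{|u|}\,du\le\frac{2e^{-11\mu\rho}}{11\mu\rho}\le\kappa e^{-11\mu\rho}.\qquad\square
$$

Formula (3) is monotone, but applying it directly takes quadratic time. Away from the diagonal, its matrix is very close to a sum of two geometric sequences. The next lemma shows that such a small deviation can be included *exactly* at little cost.

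**Lemma 2.2.** *Let $n$ be a power of two and let $r>0$. Let $a_s=r^s(1+\eta_s)$ for $s$ in an interval of integers and $a_s=0$ elsewhere, where $|\eta_s|\le(3n)^{-4}$. Multiplication by the $n\times n$ matrix $(a_{i-j})$ has a monotone program of length $O(n\log^2n)$.*

*Proof.* Scaling input $j$ by $r^{-j}$ and output $i$ by $r^i$ reduces the claim to $r=1$.

The nonzero entries form a band. Split the matrix recursively into quadrants, stopping at squares that lie wholly inside or wholly outside the band. Only $O(n/p)$ squares of side $p$ meet the boundary of the band, so there are $O(n/p)$ final squares of each side $p$. It suffices to handle one square inside the band with $O(p\log p)$ steps.

Such a square is the all-ones matrix plus a Toeplitz matrix $H$ whose entries have absolute value at most $(3n)^{-4}$. Let its input be $\xi=(\xi_1,\dots,\xi_p)$, and put $\sigma=\sum_j\xi_j$. We need the numbers $\sigma+(H\xi)_i$.

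Call a real linear form $\ell$ *available* once both $\sigma+\ell$ and $\sigma-\ell$ have been computed. The form $0$ is available. All the $\xi_j$ become available in $O(p)$ monotone steps, because $\sigma-\xi_j$ is a prefix sum plus a suffix sum. If $\ell_1,\ell_2,\ell_3$ are available and $c_1,c_2,c_3$ are real constants with $\sum_h|c_h|\le1$, then
$$
\sigma\pm\sum_hc_h\ell_h=\sum_h|c_h|\bigl(\sigma\pm\operatorname{sgn}(c_h)\ell_h\bigr)+\Bigl(1-\sum_h|c_h|\Bigr)\sigma. \tag{5}
$$
So $\sum_hc_h\ell_h$ becomes available in $O(1)$ monotone steps. Call a complex form available when its real and imaginary parts are.

Embed $H$ in a circulant matrix $C$ of order $2p$ with the same bound on its entries, and pad $\xi$ with zeros. Let $F$ be the unnormalized Fourier matrix of order $2p$, and let $\Lambda$ be the diagonal matrix of eigenvalues of $C$. Then
$$
C=\frac{F^*}{(2p)^2}\cdot(2p)^3\Lambda\cdot\frac{F}{(2p)^2}.
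$$
Each outer factor is a radix-two FFT in which every butterfly is divided by $4$. The real and imaginary parts of $(\ell\pm\zeta\ell')/4$, with $|\zeta|=1$, are combinations of three real forms. Their absolute coefficients sum to at most $(1+\sqrt2)/4$, so (5) applies. The entries of the middle factor have modulus at most $(2p)^4(3n)^{-4}\le16/81$, so (5) applies to them too.

Thus every $(H\xi)_i$ becomes available in $O(p\log p)$ steps. In particular, $\sigma+(H\xi)_i$ has been computed. $\square$

**Proposition 2.3 (Monotone interpolation).** *Let $g$ have degree at most $\mu$, and let $n\ge n_\mu$ be a power of two. A monotone program of length $O(n\log^2n)$, independent of $g$, computes $g$ on $\Theta_n$ from the values of $\mu^2g-g''$ on $\Theta_{n_\mu}$.*

*Proof.* Extend the input by zeros to $\Theta_n$. By (3), we must apply the matrix with entries $K(2\pi(i-j)/n)/n_\mu$. Put $\rho=\ln(3n)/\mu$, and call an entry *far* if $\rho\le2\pi|i-j|/n\le2\pi-\rho$.

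In each row, only $O(1+\rho n_\mu)=O(\log^2n)$ entries that are not far correspond to points of $\Theta_{n_\mu}$. These entries are positive, so we apply them directly.

The far entries occupy at most two intervals of values of $i-j$. On each interval, (2) writes $\Gamma$ as a sum of two positive geometric sequences. Lemma 2.1 gives $|\eta|\le(3n)^{-11}$ there. Four applications of Lemma 2.2 therefore handle all far entries. $\square$

### 2.3 Derivative tables and their relation to polynomial arithmetic

Interpolation consumes two derivatives, and we must supply them without subtracting. Write $\partial=d/d\theta$.

**Definition.** For a trigonometric polynomial $g$ and a *rate* $\mu$, put
$$
g^{a,b}=(\mu+\partial)^a(\mu-\partial)^bg.
$$
The *table* of $g$ of order $k$ on $\Theta_n$ consists of the numbers $g^{a,b}(\theta)$ with $a+b=k$ and $\theta\in\Theta_n$.

For example, the table of order one holds $\mu g+g'$ and $\mu g-g'$. These are the two margins in the inequality $|g'|\le\mu g$. The derivative $g'$ itself is never formed.

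**Proposition 2.4.** *For $k\ge1$, the following operations have monotone programs.*

1. *Lowering. A table of order $k$ on $\Theta_n$ gives all tables of lower order in $O(nk^2)$ steps.*
2. *Refinement. If $\deg g\le\mu$, its table of order $k+2$ on $\Theta_{n_\mu}$ gives its table of order $k$ on $\Theta_n$, for any power of two $n\ge n_\mu$, in $O(kn\log^2n)$ steps.*
3. *Product. Tables of order $k$ on $\Theta_n$, for $g$ at rate $\mu_1$ and $h$ at rate $\mu_2$, give the table of order $k$ for $gh$ at rate $\mu_1+\mu_2$ in $O(nk^3)$ steps.*

*Proof.* For lowering, use $g^{a,b}=(g^{a+1,b}+g^{a,b+1})/(2\mu)$.

For refinement, note that $g^{a+1,b+1}=(\mu^2-\partial^2)g^{a,b}$, and apply Proposition 2.3 to each $g^{a,b}$ with $a+b=k$.

For the product, start from
$$
(\mu_1+\mu_2\pm\partial)(gh)=\bigl((\mu_1\pm\partial)g\bigr)h+g\bigl((\mu_2\pm\partial)h\bigr).
$$
Iterating gives
$$
(gh)^{a,b}=\sum_{i\le a,\;j\le b}\binom ai\binom bj\,g^{i,j}\,h^{a-i,b-j},
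$$
where each function is taken at its own rate. Lowering supplies all terms on the right. There are $k+1$ outputs per point, each with $O(k^2)$ terms. $\square$

**Definition.** A *polynomial circuit* has inputs $a_j+b_jy$, with $a_j,b_j\ge0$, and gates that add or multiply two polynomials in $y$. Each node has a *degree bound*: it is $1$ at an input, the larger of the two incoming bounds at an addition, and their sum at a multiplication. The *volume* of the circuit is the sum of all degree bounds.

The volume is essentially the space needed to write down every intermediate polynomial. Monotone programs match it up to factors of depth and logarithms.

**Theorem 2.5 (Monotone polynomial arithmetic).** *Let a polynomial circuit have depth $\delta$, volume $Z$ and output $A(y)$. Fix $B\ge2$, finitely many points $y_\alpha\in[1/B,B]$, and weights $c_\alpha\ge0$. Then $\sum_\alpha c_\alpha A(y_\alpha)$, as a polynomial in the $a_j$ and $b_j$, is computed exactly by a monotone program of length*
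$$
O\bigl(Z\,(\delta+\log Z)^5\log B\bigr).
$$
*The bound does not depend on the number of points.*

*Proof.* Divide the points into $O(\log B)$ groups, each contained in an interval $[r,2r]$. We treat one group and add the results at the end. Substitute
$$
y(\theta)=r\,\frac{3+\cos\theta}2.
$$
A node with degree bound $m$ becomes a trigonometric polynomial of degree at most $m$.

Put $k=2\delta+2$. The *level* of a node is the length of the longest path to it from an input. For a node of level $j$ and degree bound $m$, we compute its table at rate $\mu=km$, of order $k-2j$, on $\Theta_{n_\mu}$.

*Inputs.* Here the rate and the order both equal $k$. For $a+b=k$, the operator $(k+\partial)^a(k-\partial)^b$ maps $1$ to $k^k$. It maps $\cos\theta$ to a sinusoid of amplitude
$$
(k^2+1)^{k/2}\le e^{1/(2k)}k^k<3k^k.
$$
So the tables of $1$ and of $y(\theta)$ consist of positive constants. Each table entry of an input is a positive combination of that input's two coefficients.

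*Multiplication gates.* Consider a gate of level $j$ and rate $\mu$. Its operands have tables of order at least $k-2j+2$, on grids no larger than $\Theta_{n_\mu}$. Lower both tables to that order, refine them to $\Theta_{n_\mu}$, and take their product. The two rates add up to $\mu$.

*Addition gates.* Lower and refine in the same way. If an operand has rate $\mu_1<\mu$, multiply it by the function $1$ at rate $\mu-\mu_1$, whose tables consist of positive constants. Both operands now have rate $\mu$, and we add their tables entry by entry.

*Output.* Let $g(\theta)=A(y(\theta))$. Its table has order at least $2$, so we know $g^{1,1}=\mu^2g-g''$ on $\Theta_{n_\mu}$. For each point of the group choose $\theta_\alpha$ with $y(\theta_\alpha)=y_\alpha$. By (3),
$$
\sum_\alpha c_\alpha A(y_\alpha)=\sum_{u\in\Theta_{n_\mu}}\Bigl(\frac1{n_\mu}\sum_\alpha c_\alpha K(\theta_\alpha-u)\Bigr)g^{1,1}(u).
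$$
The bracketed numbers are nonnegative constants.

*Cost.* Put $\lambda=\delta+\log Z$. A node with degree bound $m\le Z$ has a grid of size $n=O(km\log(km))=O(m\lambda^2)$, and $\log n=O(\lambda)$. By Proposition 2.4 the node costs $O(n\lambda^3)=O(m\lambda^5)$ steps. Summing over nodes and groups proves the bound. $\square$

### 2.4 Computations

We return to the tree. Let $d$ be the least power of two with $d\ge\max(D,2)$. Define
$$
G(y)=\sum_v\mathcal V_v\,(1+y)^{d-|E(v)|}\prod_{e\in E(v)}(o_e+z_ey).
$$
This is the root summary polynomial of [1], padded to degree $d$. With the nodes and weights of Fejér's rule, define
$$
\Psi(A)=\sum_{\alpha=1}^d\omega_\alpha t_\alpha^{\,d-1}A(y_\alpha),\qquad y_\alpha=\frac{1-t_\alpha}{t_\alpha}=\cot^2\frac{(2\alpha-1)\pi}{4d}.
$$
On polynomials of degree less than $d$, this agrees with the functional $\psi_{d-1}$ of [1]. Since $\cot(\pi/(4d))\le4d/\pi$, every $y_\alpha$ lies in $[1/(2d^2),\,2d^2]$.

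**Lemma 2.6.** *Suppose all leaf values are nonnegative. Regard the $o_e$ as independent variables, and let $\Delta_e$ be $\partial\Psi(G)/\partial o_e$ evaluated at their actual values. Then*
$$
\phi^+(i)=\sum_{e\in E_i,\;o_e=1}\bar z_e\,\Delta_e,\qquad\phi^-(i)=\sum_{e\in E_i,\;o_e=0}z_e\,\Delta_e.
$$

*Proof.* If feature $i$ is not on the path to $v$, then $\phi(R^v,i)=0$. Otherwise let $e$ be the edge of $E(v)$ that carries $i$. The Shapley weight of $S$ is $\int_0^1t^{|S|}(1-t)^{N-1-|S|}dt$. Summing over $S$ one feature at a time gives
$$
\phi(R^v,i)=(o_e-z_e)\,\Delta_{v,e},\qquad \Delta_{v,e}=\mathcal V_v\int_0^1\prod_{e'\in E(v)\setminus\{e\}}\bigl(to_{e'}+(1-t)z_{e'}\bigr)\,dt\ge0.
$$
For $y=(1-t)/t$ we have $t(o+zy)=to+(1-t)z$ and $t(1+y)=1$. The integrand has degree less than $d$, so Fejér's rule gives
$$
\Delta_e=\sum_{v:\,e\in E(v)}\Delta_{v,e}.
$$
Finally, $o_e-z_e$ equals $\bar z_e\ge0$ when $o_e=1$, and equals $-z_e$ when $o_e=0$. $\square$

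Linear TreeShap handles a repeated feature by dividing out its previous factor. We need a small circuit for $G$ that avoids this division.

**Lemma 2.7.** *There is a polynomial circuit $C_d$, depending only on $d$, with depth $O(\log d)$, volume $O(d\log^2d)$ and output degree bound $2d$, that has the following property. If the leaf values are nonnegative, $G$ is the sum of $O(L/d)$ evaluations of $C_d$. Every input is a leaf value, an edge factor $o_e+z_ey$, or one of $0$, $1$ and $1+y$. The identity holds with the $o_e$ as independent variables.*

*Proof.* Give each tree node a list of $d$ *slots*. Number the distinct features on the path to the node in order of first appearance. Slot $s$ holds $o_e+z_ey$, where $e$ is the last edge of the path that carries the $s$th feature. Unused slots hold $1+y$. Moving along an edge in either direction rewrites exactly one slot.

A depth-first Euler tour has $4L-3$ positions and visits each leaf once. Let $F_{\tau,s}$ be the content of slot $s$ at position $\tau$. Let $c_\tau$ be the leaf value if position $\tau$ is a leaf, and $0$ otherwise. Then
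$$
G=\sum_\tau c_\tau\prod_{s=1}^dF_{\tau,s}.
$$
Cut the tour into blocks of $d$ positions, padding the last block with copies of the root. As $d=O(L)$, there are $O(L/d)$ blocks.

For a dyadic interval $I$ of a block, let $A(I)$ be the set of slots rewritten by moves within $I$, and put
$$
G_I=\sum_{\tau\in I}c_\tau\prod_{s\in A(I)}F_{\tau,s}.
$$
Then $G_{\{\tau\}}=c_\tau$. If $I$ has halves $J_1$ and $J_2$, then
$$
G_I=\sum_{J\in\{J_1,J_2\}}G_J\prod_{s\in A(I)\setminus A(J)}F_{J,s}, \tag{6}
$$
where $F_{J,s}$ is the content of slot $s$ throughout $J$.

Exactly $|J|$ moves within $I$ are not within $J$, so $|A(I)\setminus A(J)|\le|J|$. Pad each product in (6) with ones until it has exactly $|J|$ factors, and compute it by a balanced binary tree. By induction, $G_I$ has degree bound $|I|$.

The contribution of a whole block $I$ is $G_I\prod_{s\notin A(I)}F_{I,s}$. Pad this last product to $d$ factors and compute it in the same way.

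The resulting wiring depends only on $d$, and its depth is $O(\log d)$. Each interval $I$ contributes volume $O(|I|\log|I|)$, for a total of $O(d\log^2d)$. $\square$

### 2.5 Monotone TreeShap and complexity analysis

Apply Theorem 2.5 to $C_d$ and $\Psi$, with $B=2d^2$, and then apply reverse differentiation. The result is a monotone program $P_d$ of length
$$
O\bigl(d\log^2d\cdot\log^5d\cdot\log d\bigr)=O(d\log^8d).
$$
For every input $a_j+b_jy$ of $C_d$, it returns the derivative of $\Psi(C_d)$ with respect to $a_j$. The same program serves every block, every sample and every tree of depth at most $d$.

```
MonotoneTreeShap(x, T):
  gain, loss ← zero arrays indexed by the features
  for each block of the Euler tour of T:
    compute o_e, z_e, z̄_e for its new edges by (1)
    for (sign, X, Y) in { (+1, gain, loss), (−1, loss, gain) }:
      load the block into C_d, with leaf values max(sign · V_v, 0)
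      run P_d
      for each input that is an edge factor o_e + z_e·y:
        i ← feature of e
        Δ ← derivative returned for this input
        if o_e = 1:  X[i] ← X[i] + z̄_e · Δ
        else:        Y[i] ← Y[i] + z_e · Δ
  return gain, loss
```

**Theorem 2.8 (Main).** *For every decision tree and every instance, Monotone TreeShap computes all gains and losses exactly, using $O(L\log^8D)$ additions and multiplications of nonnegative numbers. Its working space is $O(N+D\log^8D)$. One further subtraction per feature gives the Shapley values.*

*Proof.* Each of the two passes has nonnegative leaf values. By Lemma 2.7 and the chain rule, the derivatives returned for all occurrences of an edge $e$ add up to $\Delta_e$. Lemma 2.6 then gives the gain and loss of that pass. Negating a leaf value exchanges its gain and loss, which is why the second pass exchanges the arrays.

There are $O(L/d)$ blocks. Each costs $O(d\log^8d)$ operations, and $d\le2D$. Loading a block is cheaper: the sets $A(I)$ come from merging lists, and each of the $O(d\log d)$ inputs is found by binary search among the rewrites of its slot. Evaluating (1) costs $O(L)$ in total.

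Besides the tree, we store the current path, a constant number of arrays indexed by the features, and $P_d$ with its constants and intermediate values. $\square$

Monotonicity turns exactness into a floating-point guarantee. We use the standard model without overflow or underflow. Each input, stored constant and operation has relative error at most $u$.

**Corollary 2.9.** *For $0<\varepsilon\le1$, a mantissa of $\log_2(1/\varepsilon)+O(\log L)$ bits gives every gain and every loss with relative error at most $\varepsilon$. The resulting Shapley values satisfy*
$$
|\hat\phi(f,i)-\phi(f,i)|\le3\varepsilon\sum_v|\phi(R^v,i)|.
$$

*Proof.* Say that a computed number has *count* $c$ if it lies between $(1-u)^c$ and $(1+u)^c$ times its exact value. Since all values are nonnegative, operands with counts $c$ and $c'$ give a sum of count $\max(c,c')+1$ and a product of count $c+c'+1$. Multiplication by a stored constant adds $2$. The numbers in (1), and hence all inputs of $P_d$, have count at most some $c_0=O(D)$.

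Ignore the steps of $P_d$ that are identically zero. No terms cancel, so the degree of a sum, as a polynomial in the inputs of $P_d$, is the larger of the two degrees. By induction, step number $j$ has count at most $m(c_0+2j)$ if its degree is $m$. The outputs have degree at most $2d$, counting the extra input of the backward pass. The final accumulation takes $O(L\log d)$ additions.

Thus every gain and loss has count $c=L^{O(1)}$, and $u\le\varepsilon/(2c)$ suffices. The last subtraction adds an error of at most $2u(\phi^+(i)+\phi^-(i))$. $\square$

The bound holds feature by feature, however small that feature's contributions are. It equals the largest change in $\phi(f,i)$ that a relative perturbation of $3\varepsilon$ in the leaf values can cause.

**Remark.** Evaluating $C_d$ in coefficient form by schoolbook multiplication costs $O(d^2)$ monotone steps, and $\Psi$ is a nonnegative combination of coefficients. This gives a much simpler monotone algorithm with $O(LD)$ operations, for which Corollary 2.9 also holds.

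## 3 Consequences and limitations

Theorem 2.5 is not specific to trees. We record two further cases, with $d$ a power of two.

**Corollary 3.1.**

1. *Consider a product game $S\mapsto\prod_{j\in S}a_j\prod_{j\notin S}b_j$ on $d$ players, with $a_j,b_j\ge0$. Its Shapley values are $(a_i-b_i)\Delta_i$, where all the $\Delta_i$ are computed exactly by $O(d\log^7d)$ monotone operations.*
2. *Given the nonnegative coefficients of a polynomial of degree less than $d$, its values at the Chebyshev points $(3+\cos(\pi j/d))/2$, $0\le j\le d$, are computed exactly by $O(d\log^6d)$ monotone operations.*

*Proof.* For the first part, compute $\prod_j(a_j+b_jy)$ by a balanced tree, which has depth $O(\log d)$ and volume $O(d\log d)$. Apply Theorem 2.5 to $\Psi$ and differentiate as in Lemma 2.6.

For the second part, use the recursion $A=A_{\mathrm{low}}+y^{d/2}A_{\mathrm{high}}$, forming the powers of $y$ by squaring. The circuit has depth $O(\log d)$, volume $O(d\log d)$ and output degree bound $d$. Run the proof of Theorem 2.5 with $r=1$ and lower the output table to order zero. Its grid contains $\Theta_{2d}$. $\square$

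For nonnegative factors, the first part improves on the $O(d^2)$ cost of exact quadrature for product games [6]. The second shows that a dense Vandermonde matrix with positive nodes can be applied exactly in near-linear time without subtraction.

These results are asymptotic, and we report no experiments. We have not optimized the exponent $8$ or the constants. At the depths used in practice, the $O(LD)$ variant in the remark should be faster. It remains open whether $O(L\log^2D)$ monotone operations suffice.
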